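# Superexponential Convergence of Skeletonized Interpolation on Under-Resolved Chebyshev Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skeletonized interpolation compresses a kernel by selecting pivots from two tensor Chebyshev grids. Its analysis assumes that the grids already interpolate the kernel to the target accuracy, although Cambier and Darve observed that coarser grids work. We prove that the method converges superexponentially for Laplace, Yukawa, Helmholtz, Stokes and elasticity kernels on disjoint cubes, in every dimension $d\ge2$. With $n$ nodes per direction it reaches a uniform error $\exp(-n^{1+\beta})$, $\beta>0$, at nearly optimal rank, whereas the Chebyshev interpolant converges only geometrically. For harmonic kernels in the plane the error is $\exp(-cn^2/\log^2 n)$, which is optimal up to the logarithm. The results rest on sampling inequalities showing that Chebyshev grids determine solutions of these equations far beyond the Nyquist limit. The inequalities fail on equispaced grids. We also prove superconvergence for mirror-symmetric geometries and for random analytic kernels.

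## 1. Introduction

Let $\mathscr K$ be a kernel on $\mathcal X\times\mathcal Y$, where $\mathcal X$ and $\mathcal Y$ are cubes in $\mathbb R^d$. Skeletonized interpolation [4] evaluates it on tensor Chebyshev grids $\overline X,\overline Y$, selects subsets $\widehat X\subset\overline X$ and $\widehat Y\subset\overline Y$ with a tolerance $\epsilon$, and returns

$$\mathscr K(x,y)\approx \mathscr K(x,\widehat Y)\,\mathscr K(\widehat X,\widehat Y)^{-1}\mathscr K(\widehat X,y).\tag{1.1}$$

The grids determine the cost of the selection, so one wants them as small as possible.

Let $\delta$ be the error of polynomial interpolation on the grids. The analysis in [4] requires $\delta<\epsilon$. The experiments there use $\delta\approx\epsilon^{3/4}$ instead, and the authors stress that the tolerance is still met. This paper asks how coarse the grids can be.

For the classical kernels of potential theory, the exponent $3/4$ can be replaced by any positive number. It can even tend to zero with $\epsilon$.

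### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $Q$, $Q_t$ | The cubes $[-1,1]^d$ and $[-1+t,1-t]^d$ |
| $G_n$ | The grid $\{\cos\frac{(2j-1)\pi}{2n}:1\le j\le n\}^d$ |
| $\overline X,\overline Y$ | The copies of $G_n$ in $\mathcal X,\mathcal Y$ |
| $r_0$, $r_1$ | The grid size $n^d$ and the number of pivots |
| $r(\eta)$ | The least rank of an approximation of $\mathscr K$ with uniform error at most $\eta$ |
| $L$ | $\log(1/\epsilon)$ |
| $W$, $R$ | The matrix $\mathscr K(\widehat X,\widehat Y)$ and the error in (1.1) |
| $\lVert u\rVert_S$ | The supremum of $\lvert u\rvert$ on $S$ |

Fix a nonconstant polynomial $p$ and a bounded open neighborhood $\Omega\subset\mathbb R^d$ of $Q$. Let $\mathcal H$ be the space of bounded complex solutions of

$$p(\Delta)u=0\quad\text{in }\Omega.$$

We identify each cube with $Q$ by a similarity. The kernel is **elliptic** if every section $\mathscr K(\cdot,y)$ and $\mathscr K(x,\cdot)$ extends to an element of $\mathcal H$ with $\|u\|_\Omega\le1$. The two variables may have different $p$ and $\Omega$.

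After normalization, this covers the Laplace, Yukawa and fixed-frequency Helmholtz kernels on any two disjoint closed cubes. It also covers their derivatives and the entries of the Stokes and Kelvin tensors, which are biharmonic.

Constants $c,C>0$ may depend on $d,p,\Omega$ and on parameters fixed in a statement. We also set

$$\alpha=\arcsin\frac1{\sqrt d},\qquad k=\frac\pi\alpha-1,\qquad q=k\Big(d+\frac32\Big),\qquad \beta_d=\frac1{2q-2}.\tag{1.2}$$

For example, $\beta_3>1/35$.

### 1.2 Previous work

Approximations of the form (1.1) were developed for boundary element matrices by Bebendorf [1]. Börm and Grasedyck [3] and Cambier and Darve [4] select the pivots from interpolation grids. Variants appear in [20] and, recently, [15]. The error bounds we know for selection from a Chebyshev grid all contain the polynomial interpolation error.

Bounds for maximum volume [7, 18] and complete pivoting [6] control the error on the set that is searched. They do not show that a coarse grid represents the rest of the cube.

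Proxy methods [19, 21, 22] obtain small point sets by tailoring them to the kernel, often by placing them on a surface. Here the grid is a fixed volume grid, and the algorithm is not told that the kernel satisfies an equation.

Uniqueness theorems for harmonic functions on lattices, such as that of Boas [2], require exponential type below the Nyquist limit. Propagation of smallness [9] starts from sets of positive measure or of large Hausdorff dimension. Our sets are finite, and their spacing is much larger than the wavelengths that must be controlled.

The proofs borrow several ideas. The growth estimate at a corner follows Szegő's work on Markov inequalities [17]. The exponential weights come from Carleman estimates and complex geometrical optics [16]. The planar argument uses the fact that small differences of integers vanish, as in Pólya's work on integer-valued functions [11]. Section 3.1 combines reflection positivity [5] with the doubling argument of kernel interpolation [13].

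### 1.3 Contribution

#### 1.3.1 Overview of the results

The table gives the accuracy reached with $n$ nodes per direction. In each case the rank is nearly optimal, in the sense of Lemma 2.4.

| Kernel | Accuracy of (1.1) | Reference |
|---|---|---|
| Elliptic, $d\ge2$ | $\exp(-n^{1+\beta})$, any $\beta<\beta_d$ | Theorem 2.5(a) |
| Harmonic, $d=2$ | $\exp(-cn^2/\log^2n)$ | Theorem 2.5(b) |
| $1/\lvert x-y\rvert$ on the two squares of [4] | $O(17^{-n})$, against a polynomial rate no better than $7.17^{-n}$ | Section 3.1 |
| Random analytic | $\delta^{2-o(1)}$, almost surely | Section 3.2 |

The first two lines are the main results. For the planar Laplace kernel, whose $\epsilon$-rank has order $L$, the required grid size falls from order $L^2$ to $O(L\log^2L)$.

#### 1.3.2 Why a coarse grid suffices

The error $R$ solves the equation in each variable and is small on the grid. We must show that a solution cannot be large only between the nodes.

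Multiply the solution by a weight $e^{-\Psi}$ and take a point where the modulus of the product is largest. The equation forces the product to be nearly constant, over many wavelengths, in the direction $\nabla\Psi$. We choose the weight so that a segment in this direction passes within a fraction of a wavelength of a node. Near a face of the cube we lose control of the normal component of $\nabla\Psi$. There, the Chebyshev nodes are dense enough to resolve that coordinate.

#### 1.3.3 What remains open

No grid with $n^d$ points can beat $\exp(-Cn^{d/(d-1)})$ for all harmonic kernels (Section 4). We match this up to a logarithm for $d=2$, but not for $d\ge3$. The results are asymptotic, and their constants are not practical grid sizes.

#### 1.3.4 Organization of the paper

Section 2 gives the algorithm and the main theorem. Section 3 treats kernels that satisfy no equation, and Section 4 gives obstructions. The two sampling inequalities are proved in the appendix.

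## 2. Skeletonized interpolation on a coarse grid

### 2.1 The algorithm

We allow any selection for which $W$ is invertible and the following hold for some $P\ge1$:

- **(S1)** $|R|\le\epsilon$ on $\overline X\times\overline Y$.
- **(S2)** $\|\mathscr K(x,\widehat Y)W^{-1}\|_1\le P$ for $x\in\overline X$, and $\|W^{-1}\mathscr K(\widehat X,y)\|_1\le P$ for $y\in\overline Y$.
- **(S3)** $\sum_{i,j}|(W^{-1})_{ij}|\le P/\epsilon$.

Up to polynomial factors, which absorb the quadrature weights, these are the properties used in [4]. Choosing rows and columns independently does not always provide them [10]. The following joint selection, a form of the maximum-volume method [7, 14], does.

**Algorithm 1.**

1. Evaluate $\mathscr K(\overline X,\overline Y)$ and start with empty pivot sets.
2. Define $V=(2/\epsilon)^{r_1}|\det W|$, with $V=1$ for empty sets.
3. Consider adding a row and a column, removing a row and a column, exchanging one row, or exchanging one column. While one of these moves more than doubles $V$, perform it.
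4. Return (1.1).

### 2.2 Theoretical convergence

#### 2.2.1 Overview

Call the grids **$(A,\epsilon)$-sufficient**, where $A\ge1$, if

$$\|u\|_{\mathcal X}\le A\|u\|_{\overline X}+\epsilon\|c\|_1\tag{2.1}$$

for every finite sum $u=\sum_jc_j\mathscr K(\cdot,y_j)$ with $y_j\in\mathcal Y$, and the same holds with the variables exchanged. We first state sampling inequalities that give (2.1). We then show that (2.1) extends the accuracy of a skeleton from the grids to the cubes.

#### 2.2.2 Sampling results

**Theorem 2.1 (Sampling beyond the Nyquist limit).** *Let $d\ge2$ and $0<\beta<\beta_d$. For all sufficiently large $n$, all $1\le M\le n^\beta$ and all $u\in\mathcal H$,*

$$\|u\|_Q\le\exp\!\big(C\sqrt n\,M^q\log n+CnM^{-k}\big)\,\|u\|_{G_n}+e^{-Mn}\|u\|_\Omega.$$

In particular, no nonzero harmonic polynomial of degree at most $cn^{1+\beta}$ vanishes on $G_n$. Without harmonicity, degree $n$ already suffices, as $T_n(x_1)$ shows.

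**Theorem 2.2 (Sampling in the plane).** *Let $d=2$ and fix $0<t<1$. For all sufficiently large $n$, every bounded harmonic function $u$ on $\Omega$ satisfies*

$$\|u\|_{Q_t}\le Cn^{50}\|u\|_{G_n}+Ce^{-cn^2/\log^2n}\|u\|_\Omega.\tag{2.2}$$

*Consequently, for each $0<\eta\le1/2$ there is $C_\eta$ such that, if $\epsilon$ is small and $C_\eta\sqrt L\log L\le n\le L$, then*

$$\|u\|_Q\le Cn^{50}\epsilon^{-2\eta}\|u\|_{G_n}+\epsilon\|u\|_\Omega.\tag{2.3}$$

#### 2.2.3 Skeletonization results

**Lemma 2.3.** *If $|\mathscr K|\le1$ and $\epsilon\le1/2$, Algorithm 1 stops after $O(r_0\log(r_0/\epsilon))$ moves. Its output satisfies (S1)–(S3) with $P=4r_0^2$.*

*Proof.* Hadamard's inequality gives $V\le(2\sqrt{r_0}/\epsilon)^{r_0}$, which bounds the number of moves. Adding $(x,y)$ multiplies $V$ by $2|R(x,y)|/\epsilon$. By Cramer's rule, an exchange multiplies it by the modulus of an entry of a vector in (S2), and a removal by $\epsilon|(W^{-1})_{ij}|/2$. At termination all these factors are at most $2$. ∎

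**Lemma 2.4.** *Suppose that the grids are $(A,\epsilon)$-sufficient and that (S1)–(S3) hold. Then*

$$\|R\|_{\mathcal X\times\mathcal Y}\le6A^2P\epsilon,\qquad r(6A^2P\epsilon)\le r_1\le r\big(\epsilon/(2P)\big).$$

*Proof.* For $y\in\overline Y$, the function $R(\cdot,y)$ is a sum of sections with $\|c\|_1\le1+P$. Hence

$$|R(x,y)|\le(A+1+P)\epsilon\qquad(x\in\mathcal X,\ y\in\overline Y).$$

For any vector $z$ with unimodular entries, $\mathscr K(\cdot,\widehat Y)W^{-1}z$ is bounded by $P$ on $\overline X$ and has $\|c\|_1\le P/\epsilon$. Applying (2.1) and maximizing over $z$ gives

$$\|\mathscr K(x,\widehat Y)W^{-1}\|_1\le(A+1)P\qquad(x\in\mathcal X).$$

Now apply (2.1) in the second variable to $R(x,\cdot)$:

$$|R(x,y)|\le A(A+1+P)\epsilon+\big(1+(A+1)P\big)\epsilon\le6A^2P\epsilon.$$

This also proves the lower bound on $r_1$.

If $\mathscr K$ has an approximation of rank less than $r_1$ with error $\eta$, then $W-E$ is singular for some $E$ with $|E_{ij}|\le\eta$. A nonzero null vector satisfies $z=W^{-1}Ez$. Thus $\|z\|_1\le(P/\epsilon)\eta\|z\|_1$, and $\eta\ge\epsilon/P$. ∎

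#### 2.2.4 Convergence of the skeleton

**Theorem 2.5 (Superexponential convergence).** *Let $\mathscr K$ be elliptic. For each $\epsilon$, take a skeleton satisfying (S1)–(S3), with $P$ bounded by a fixed polynomial in $r_0$.*

*(a) Let $d\ge2$ and $0<\beta<\beta_d$. If $L^{1/(1+\beta)}\le n\le L$, then*

$$\|R\|_{\mathcal X\times\mathcal Y}\le\epsilon^{1-o(1)}\qquad(\epsilon\to0).$$

*(b) Let $d=2$ and let $\mathscr K$ be harmonic in each variable. For each $\eta>0$ there is $C_\eta$ such that, if $\epsilon$ is small and $C_\eta\sqrt L\log L\le n\le L$, then*

$$\|R\|_{\mathcal X\times\mathcal Y}\le\epsilon^{1-\eta}.$$

*In both cases $r_1\le r(\epsilon^{1+o(1)})$. The estimates are uniform over all kernels with the given equations and neighborhoods.*

*Proof.* A sum of sections lies in $\mathcal H$ and satisfies $\|u\|_\Omega\le\|c\|_1$. Also $\log P=O(\log L)$.

For (a), apply Theorem 2.1 with $M=\max(L/n,\log n)$. Then $e^{-Mn}\le\epsilon$ and $nM^{-k}=o(L)$. If $M=L/n$, then

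$$\sqrt n\,M^q\log n\le L\,n^{\beta(q-1)-1/2}\log n=o(L).$$

If $M=\log n$, the left side is $o(n)$, hence again $o(L)$. The grids are therefore $(e^{o(L)},\epsilon)$-sufficient, and Lemma 2.4 applies.

For (b), we may assume $\eta<1$. Use (2.3) with $\eta/5$ in place of $\eta$, followed by Lemma 2.4. ∎

The error bounds are uniform on the cubes, so they hold entrywise for $\mathscr K(X,Y)$ on arbitrary meshes $X\subset\mathcal X$ and $Y\subset\mathcal Y$.

## 3. Kernels that satisfy no equation

Let $I_n$ denote tensor Chebyshev interpolation and $\lambda_n=O(\log^dn)$ its Lebesgue constant.

### 3.1 Mirror-symmetric geometries

The square and plate experiments in [4] restrict $1/|x-y|$ to two-dimensional boxes, on which it is not harmonic. In each of them, however, the two boxes are mirror images.

**Proposition 3.1.** *Let $\vartheta$ be the reflection in a plane of $\mathbb R^3$. Let $\mathcal X$ be a box of dimension $d\le3$ strictly on one side of it, $\mathcal Y=\vartheta\mathcal X$, and $\mathscr K=1/|x-y|$. Then the grids are $(2\lambda_n,\delta_2)$-sufficient, where*

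$$\delta_2=\big\|(\mathrm{id}-I_n)_x(\mathrm{id}-I_n)_y\mathscr K\big\|_{\mathcal X\times\mathcal Y}.$$

*Proof.* Take the mirror to be $x_3=0$. The formula

$$\mathscr K(x,\vartheta x')=\frac1{2\pi}\int_{\mathbb R^2}e^{-|\xi|(x_3+x_3')}\,e^{i\xi\cdot(x_1-x_1',\,x_2-x_2')}\frac{d\xi}{|\xi|}$$

shows that this kernel is positive semidefinite. For $u=\sum c_j\mathscr K(\cdot,y_j)$, the Cauchy–Schwarz inequality for the associated form gives

$$|u(x)-I_nu(x)|^2\le\delta_2\sum_j\overline{c_j}\,u(\vartheta y_j)\le\delta_2\|c\|_1\|u\|_{\mathcal X}.$$

Therefore $\|u\|_{\mathcal X}\le\lambda_n\|u\|_{\overline X}+\frac12\|u\|_{\mathcal X}+\frac12\delta_2\|c\|_1$, which is (2.1). The other variable is symmetric. ∎

After rescaling, the first two-square experiment in [4] has

$$\mathscr K=\big((4+y_1-x_1)^2+(4+y_2-x_2)^2\big)^{-1/2},\qquad x,y\in[-1,1]^2.$$

On the closed Bernstein ellipse with parameter $4.2$ we have $|\operatorname{Re}z|+|\operatorname{Im}z|<3$. Let one $x_i$ and one $y_j$ range over this ellipse, with the other coordinates real.

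- If $i\ne j$, both squares have positive real part.
- If $i=j$, a zero of their sum requires $(y_i-x_i)/2=-2\pm is$ with $s\ge1$. This point lies outside the ellipse.

So $\mathscr K$ is holomorphic there, and Hermite's remainder formula gives $\delta_2=O(17.64^{-n}\log^2n)$. By Lemma 2.4, the skeleton reaches an error $O(17^{-n})$.

On the other hand, the section with $x_2=1$ and $y=(-1,-1)$ is singular at $x_1=3+2i$. By Bernstein's theorem, polynomial interpolation has a geometric rate no better than $7.17^{-n}$. Since $\log7.17/\log17<0.70$, the exponent $3/4$ is asymptotically safe in this example.

### 3.2 Random analytic kernels

For $\mu\in\mathbb N_0^d$, let $T_\mu$ be the tensor Chebyshev polynomial and $|\mu|=\sum\mu_i$.

**Proposition 3.2.** *Let $\rho>1$ and*

$$\mathscr K(x,y)=\sum_{\mu,\nu}\rho^{-|\mu|-|\nu|}a_{\mu\nu}T_\mu(x)T_\nu(y),$$

*where the $a_{\mu\nu}$ are independent real Gaussians with bounded means and common variance $\sigma^2>0$. Almost surely, $\delta=\rho^{-n+o(n)}$ and the grids are $(n^C,n^C\rho^{-2n})$-sufficient for all large $n$.*

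*Proof.* By the Borel–Cantelli lemma, almost surely $|a_{\mu\nu}|=O(1+|\mu|+|\nu|)$, and $|a_{(n,0,\dots,0),0}|\ge n^{-2}$ for large $n$. This gives the assertion about $\delta$.

A sum of sections has the form

$$u=\sum_\mu\rho^{-|\mu|}\Big(\sum_\nu a_{\mu\nu}w_\nu\Big)T_\mu,\qquad |w_\nu|\le\rho^{-|\nu|}\|c\|_1.$$

Put $w'=(w_\nu)_{|\nu|<n}$. The interpolant $I_nT_\mu$ is zero or $\pm T_{\mu'}$ with $\mu'\le\mu$ coordinatewise, and it equals $T_\mu$ when $|\mu|<n$. Hence

$$\|u-I_nu\|_Q\le n^C\rho^{-n}\big(\|w'\|_2+\rho^{-n}\|c\|_1\big).\tag{3.1}$$

For $|\mu|<n$, the coefficient of $T_\mu$ in $I_nu$ is at most $2^d\|u\|_{G_n}$ in modulus. It equals $\rho^{-|\mu|}\sum_\nu\tilde a_{\mu\nu}w_\nu$, where $\tilde a_{\mu\nu}=O(n+|\nu|)$ is $a_{\mu\nu}$ plus a combination of entries whose first index has degree at least $n$.

Conditionally on those entries, $\widetilde A=(\tilde a_{\mu\nu})_{|\mu|,|\nu|<n}$ is a fixed matrix plus independent Gaussian noise of variance $\sigma^2$. For such a matrix of order $m$, [12] gives

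$$\Pr\big(\|\widetilde A^{-1}\|_2\ge s\big)\le 2.35\sqrt m/(\sigma s).$$

Thus $\|\widetilde A^{-1}\|_2\le n^C$ for all large $n$, almost surely. It follows that

$$\|w'\|_2\le n^C\big(\rho^n\|u\|_{G_n}+\rho^{-n}\|c\|_1\big).$$

Insert this in (3.1) and use $\|I_nu\|_Q\le\lambda_n\|u\|_{G_n}$. The other variable is treated in the same way. ∎

## 4. Limits of the method

If $u$ vanishes on the grid and $\mathscr K(x,y)=u(x)$, the only possible skeleton is empty. Its error is $\|u\|_Q$ at every tolerance. Three choices of $u$ show what Theorem 2.5 depends on.

**Analyticity is not enough.** Take $u=T_n(x_1)$, normalized on any fixed bounded complex neighborhood of $Q$. The error is at least $e^{-Cn}$.

**Equispaced grids fail.** Put $\kappa=\pi(n-1)/2$. The harmonic function $\sin(\kappa(x_1+1))e^{\kappa x_2}$ vanishes on the equispaced grid with $n$ nodes per direction. After normalization on $\Omega$, the error is again at least $e^{-Cn}$.

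**The exponent cannot exceed $d/(d-1)$.** Harmonic polynomials of degree at most $N$ form a space of dimension at least $cN^{d-1}$. So a nonzero one of degree $N\le Cn^{d/(d-1)}$ vanishes on any prescribed $n^d$ points. Since $\|u\|_\Omega\le C^N\|u\|_Q$, the error after normalization is at least $\exp(-Cn^{d/(d-1)})$. In particular, the grid size in Theorem 2.5(b) is optimal up to a factor $O(\log^2L)$.

## 5. Conclusion

The accuracy of skeletonized interpolation is not limited by the accuracy of polynomial interpolation on its grid. For elliptic kernels it converges superexponentially, at nearly optimal rank, without using the equation. For planar harmonic kernels the grid can be almost as small as the worst-case rank.

For $d\ge3$, the best exponent for harmonic kernels lies between $1+\beta_d$ and $d/(d-1)$. We conjecture that the upper value is correct. Theorem 2.1 uses only the largest gap and the clustering at the faces. Theorem 2.2 uses the variation of the spacing in the interior, and a higher-dimensional form of that argument seems to be what is missing.

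## Appendix A. Proofs of the theorems

### A.1 Two tools

We use two standard facts about elliptic equations with constant coefficients (see [8, §4.4]).

First, there is $0<s_0\le1/4$ such that $\Omega$ contains the real $3s_0$-neighborhood of $Q$, and every $u\in\mathcal H$ extends holomorphically to the complex $3s_0$-neighborhood, with modulus at most $C\|u\|_\Omega$.

Second, whenever $\lambda\le1$ and $B(x,\lambda)\subset\Omega$,

$$|\partial^\nu u(x)|\le C_\nu\lambda^{-|\nu|}\|u\|_{B(x,\lambda)}.\tag{A.1}$$

**Lemma A.1.** *Let $0\le\varphi\le\pi/2$, $g=\pi/(2\pi-2\varphi)$ and $S\ge0$. Suppose that $f$ is holomorphic near the disc $|\zeta|\le s$, with $|f|\le e^S$ on the disc and $|f|\le1$ on the radii $\arg\zeta=\pm\varphi$. Then*

$$|f(\zeta)|\le\exp\big(2S(|\zeta|/s)^g\big)\qquad(|\zeta|\le s,\ |\arg\zeta|\ge\varphi).$$

*Proof.* The map $w=(-\zeta/s)^g$ takes this region to a half disc. By odd reflection and the Schwarz lemma for harmonic functions, the harmonic measure of the semicircle at $w$ is at most $\frac4\pi\arctan|w|\le2|w|$. Apply the maximum principle to $\log|f|$. ∎

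The next lemma bounds a solution at a complex point by its values near a flat real disc.

**Lemma A.2.** *There is $\kappa=\kappa(d,p)$ with the following property. Let $x\in Q$, let $\omega$ be a real unit vector, and let $|s|\le s_0$ and $0<\lambda\le s_0$. Put $D=\{x+w:w\perp\omega,\ |w|\le|s|\}$. Then, for $u\in\mathcal H$,*

$$|u(x+is\omega)|\le C\lambda^{-\kappa}\|u\|_{D+B(0,\lambda)}.$$

*Proof.* The vector $U=(u,\Delta u,\dots,\Delta^{\deg p-1}u)$ satisfies $\Delta U=\mathsf AU$ for a constant matrix $\mathsf A$. Therefore $V(\sigma,w)=U(x+w+i\sigma\omega)$, with $w\perp\omega$, solves the wave system

$$\partial_\sigma^2V=\Delta_wV-\mathsf AV.$$

Multiply its Cauchy data at $\sigma=0$ by a cutoff that equals $1$ for $|w|\le|s|+\lambda/4$, vanishes for $|w|\ge|s|+\lambda/2$, and has derivatives of order $j$ bounded by $C\lambda^{-j}$. By finite propagation speed, this does not change the solution at $(s,0)$.

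By (A.1), the truncated data have norm at most $C\lambda^{-\kappa}\|u\|_{D+B(0,\lambda)}$ in $H^d(\mathbb R^{d-1})\times H^{d-1}(\mathbb R^{d-1})$. The energy estimate and the Sobolev embedding finish the proof. ∎

### A.2 Proof of Theorem 2.1

Put $N=Mn$. We may assume $\|u\|_\Omega=1$ and $\|u\|_Q>e^{-N}$. Let

$$\gamma=\frac{\pi}{2\pi-2\alpha}=\frac12+\frac1{2k},$$

and define

$$t=c_1M^{-2k},\qquad H=C_1Nt^{\gamma-2},\qquad \Lambda=Ht,\qquad \ell=H^{-1/2}.$$

We choose $C_1\ge1$ in Step 1, then take $c_1$ small, and finally take $n$ large. The unlabeled constants in Steps 1 and 2 do not depend on $C_1$ or $c_1$.

For fixed $C_1$ and $c_1$,

$$\Lambda\asymp nM^k,\qquad H\asymp nM^{3k},\qquad Ht^2\asymp nM^{-k},\qquad \frac{\Lambda\sqrt t}{n}=C_1c_1^{1/(2k)}.\tag{A.2}$$

Moreover $M^k\le n^{1/6}$ by (1.2). We may therefore assume

$$\frac{2\pi}{n}\le t\le\frac{s_0}{2\sqrt d},\qquad 64\le Ht^2\le N\le\Lambda\le n^2.$$

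In particular, $1/\Lambda\le\ell\le t/8$.

For a real vector $b$ with $|b|\le N$, to be chosen in Step 3, set

$$\Psi(x)=b\cdot x+H\operatorname{dist}(x,Q_t)^2.$$

Let $m_*=\max_Q|u|e^{-\Psi}$ be attained at $x^*$. Then $m_*\ge e^{-CN}$.

**Step 1: the maximum stays away from the boundary.** Let $\sigma_i\in\{\pm1\}$ be the sign of $x_i^*$, with either choice at zero. Put

$$x^0=x^*-2t\sigma,\qquad\omega=-\sigma/\sqrt d.$$

Consider $\zeta=\tau+is$ with $|\zeta|\le s_0$ and $|\arg\zeta|\le\alpha$. If $w\perp\omega$ and $|w|\le|s|$, then

$$|w_i|\le|s|\sqrt{1-1/d}\le\tau/\sqrt d,$$

because $\tan\alpha=(d-1)^{-1/2}$. Hence every point $x=x^0+\tau\omega+w$ satisfies

$$-2t-2s_0\le\sigma_ix_i\le1-2t.$$

The $t$-neighborhood of the disc formed by these points thus lies in $Q_t$, where $|u(x)|\le m_*e^{b\cdot x}$. Lemma A.2 with $\lambda=t$ gives

$$|u(x^0+\zeta\omega)|\le Ze^{N|\zeta|},\qquad Z=Ct^{-\kappa}m_*e^{b\cdot x^0+Nt}.$$

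The function $Z^{-1}e^{-N\zeta/\cos\alpha}u(x^0+\zeta\omega)$ is therefore bounded by $1$ on the radii $\arg\zeta=\pm\alpha$. It is bounded by $e^{CN}$ on the whole disc $|\zeta|\le s_0$. Apply Lemma A.1 at $\zeta=-2t\sqrt d$, which corresponds to $x^*$:

$$|u(x^*)|\le Ct^{-\kappa}m_*\exp\big(b\cdot x^*+CNt^\gamma\big).$$

For large $n$ we have $\log(Ct^{-\kappa})\le Nt^\gamma$. Since $|u(x^*)|=m_*e^{\Psi(x^*)}$, we obtain

$$H\operatorname{dist}(x^*,Q_t)^2\le CNt^\gamma.$$

Taking $C_1\ge4C$ gives $\operatorname{dist}(x^*,Q_t)\le t/2$. In particular, $B(x^*,4\ell)\subset Q$.

**Step 2: the weighted solution is nearly constant along a segment.** Put $a=\nabla\Psi(x^*)$. Then $|a|\le|b|+Ht\le2\Lambda$. Define

$$v(h)=e^{-a\cdot h}\,\frac{u(x^*+h)}{u(x^*)}.$$

The gradient of $\Psi$ is $2H$-Lipschitz. By maximality,

$$v(0)=1,\qquad |v(h)|\le e^{H|h|^2}\le e^{16}\quad(h\in\mathbb R^d,\ |h|\le4\ell).$$

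Estimate (A.1) with $\lambda=1/\Lambda$ now gives

$$|\nabla v(h)|\le C_2\Lambda\qquad(|h|\le3\ell),\tag{A.3}$$

where $C_2\ge1$ is independent of $C_1$ and $c_1$.

We claim that, for a constant $0<c_2\le1$ and real $\tau$,

$$|v(\tau a)-1|\le\tfrac14\qquad\text{whenever }|\tau a|\le c_2\ell/\log n.\tag{A.4}$$

This is trivial if $a=0$. Otherwise apply Lemma A.2 with $\omega=a/|a|$ and $\lambda=1/\Lambda$. The function $a\cdot h$ is constant on each disc perpendicular to $\omega$, and differs from that constant by at most $2$ on the $\lambda$-neighborhood of the disc. Consequently

$$|v(\zeta\omega)|\le C\Lambda^\kappa\le n^C\qquad(\zeta\in\mathbb C,\ |\zeta|\le\ell).$$

On the real diameter, $|v(\zeta\omega)|\le e$. Lemma A.1 with $\varphi=\pi/2$, applied after a rotation to each half disc, gives $|v(\zeta\omega)|\le C$ for $|\zeta|\le\ell/\log n$. The Schwarz lemma proves (A.4).

**Step 3: the segment passes close to a node.** Set

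$$h_0=\frac1{4\sqrt d\,C_2\Lambda},\qquad \mu=\max\Big(2,\frac{2\pi}{nh_0}\Big),\qquad B=\frac{4\pi\Lambda\mu^{d-1}\log n}{c_2\,n\,\ell},$$

and choose $b_i=B\mu^{i-d}$ for $1\le i\le d$. By (A.2), $\mu\asymp M^k$ and

$$B\asymp\sqrt n\,M^q\log n.$$

Since $\beta(q-1)<1/2$, we have $\|b\|_1\le2B\le N$ for large $n$, as required.

Call an index $i$ *interior* if $|x_i^*|\le1-t$. For such an index, $a_i=b_i$. Every closed subinterval of $[-1,1]$ of length $\pi/n$ contains a Chebyshev node.

Start from $\tau=0$ and take the interior indices in increasing order. For each one, increase $\tau$ by at most $\pi/(nb_i)$ until $x_i^*+\tau a_i$ is a node. The later increases move this coordinate by at most

$$\frac\pi n(\mu^{-1}+\mu^{-2}+\cdots)\le h_0.$$

Throughout the process, $\tau\le2\pi\mu^{d-1}/(nB)$, so $|\tau a|\le c_2\ell/\log n$. The intervals used stay inside $[-1,1]$, because $\ell+\pi/n\le t$.

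For every other index, the coordinate $x_i^*+\tau a_i=\cos\theta$ is within $2t$ of an endpoint, so $\sin\theta\le2\sqrt t$. Its distance to the nearest node is at most

$$\frac{\pi}{2n}\Big(\sin\theta+\frac{\pi}{2n}\Big)\le\frac{6\sqrt t}{n}.$$

By the last identity in (A.2), this is at most $h_0$ once $c_1$ is small enough.

We have found a grid point $g=x^*+\tau a+h$ with $\tau\ge0$ and $|h|\le\sqrt d\,h_0$.

**Step 4: conclusion.** By (A.3) and (A.4), $|v(g-x^*)|\ge1/2$. Also $a\cdot(g-x^*)\ge-|a||h|\ge-1/2$. Hence $|u(x^*)|\le4|u(g)|$.

The oscillation of $\Psi$ on $Q$ is at most $4B+dHt^2$. By the maximality of $x^*$,

$$\|u\|_Q\le4e^{4B+dHt^2}\|u\|_{G_n}.$$

The estimates for $B$ and $Ht^2$ complete the proof. ∎

### A.3 Proof of Theorem 2.2

For (2.2), we treat real and imaginary parts separately, so assume that $u$ is real and $\|u\|_\Omega\le1$. Identify $\mathbb R^2$ with $\mathbb C$, and put

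$$\varepsilon_0=\|u\|_{G_n},\qquad J=\lceil4\log_2n\rceil,\qquad \ell=4000J/n.$$

Fix $z\in Q_t$ and a nearest grid point $z_0$. Let $f$ be holomorphic near $Q$, with $\operatorname{Re}f=u-u(z_0)$ and $f(z_0)=0$. Then $\|f\|_Q\le C$, and $|\operatorname{Re}f|\le2\varepsilon_0$ on $G_n$. Let

$$m_*=\max_{w\in Q}|f(w)|e^{-|w-z_0|^2/\ell^2}$$

be attained at $z^*$. Since $|u(z)|\le\varepsilon_0+3m_*$, it suffices to bound $m_*$.

If $|z^*-z_0|\ge t/2$, then $m_*\le Ce^{-t^2/(4\ell^2)}$, and we are done. Otherwise $z^*\in Q_{t/3}$ for large $n$. We assume $m_*>n^{50}\varepsilon_0$ and derive a contradiction.

**Step 1: a harmonic phase.** Put

$$a=\frac{2\,\overline{(z^*-z_0)}}{\ell^2},\qquad F(h)=e^{-ah}\frac{f(z^*+h)}{f(z^*)}.$$

Then $F(0)=1$ and $|F(h)|\le e^{|h|^2/\ell^2}$ for $|h|\le\ell$. It follows that $F'(0)=0$. By the Schwarz lemma, $|F-1|\le1/2$ for $|h|\le\ell/8$. On this disc,

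$$|f(z^*+h)|\ge\tfrac12m_*\exp\Big(\frac{|z^*+h-z_0|^2-|h|^2}{\ell^2}\Big)\ge\frac{m_*}3.$$

Since $f(z_0)=0$, we have $|z^*-z_0|>\ell/8$. Thus $(4\ell)^{-1}\le|a|\le\ell^{-2}$.

The phase of $f$ on the disc is the harmonic function

$$\phi(z^*+h)=\arg f(z^*)+\operatorname{Im}(ah)+\operatorname{Im}\log F(h),$$

and $|\nabla\phi(z^*)|=|a|$. At every grid point of the disc,

$$|\cos\phi|\le6n^{-50}.\tag{A.5}$$

**Step 2: the phase is affine in the grid indices.** Put $\Phi(\theta)=\phi(\cos\theta_1,\cos\theta_2)$. In the angles, the grid is a lattice with step $\pi/n$. Let $\theta^*\in(0,\pi)^2$ correspond to $z^*$, and let $\theta^0$ be a nearest lattice point.

The function $\operatorname{Im}\log F$ has the holomorphic extension

$$\frac1{2i}\Big(\log F(h_1+ih_2)-\overline{\log F(\bar h_1+i\bar h_2)}\Big)\qquad(|h_1|,|h_2|\le\ell/16),$$

which is bounded by $1$. Hence $\Phi$ is holomorphic on the polydisc $\mathcal P=\{|\theta_i-\theta_i^0|\le\ell/40\}$, and $|\Phi-\Phi(\theta^0)|\le Cn$ there. On the polydisc of half the radius, its second derivatives are $O(\ell^{-2})$.

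By (A.5), there are integers $m_j$ such that

$$\Phi(\theta^0+\pi j/n)=\frac\pi2+\pi m_j+O(n^{-50})\qquad(j\in\mathbb Z^2,\ |j_1|,|j_2|\le J).$$

The pure and mixed second differences of $m_j$ are integers of size $O(J^{-2})$. They vanish for large $n$. Thus $m_j=m_0+\nu\cdot j$ for some $\nu\in\mathbb Z^2$ with $|\nu|\le Cn$.

**Step 3: interpolation of the phase.** The function

$$E(\theta)=\Phi(\theta)-\frac\pi2-\pi m_0-n\,\nu\cdot(\theta-\theta^0)$$

is bounded by $n^2$ on $\mathcal P$ for large $n$, and is $O(n^{-50})$ at these lattice points.

Use the variables $\zeta_i=n(\theta_i-\theta_i^0)/\pi$, in which $\mathcal P$ has radius at least $25J$. On $|\zeta|\le J$, one-dimensional interpolation at $-J,\dots,J$ has Lebesgue function at most

$$\frac{(2J)^{2J}4^J}{(2J)!}\le6^{2J}.$$

By Hermite's formula, its remainder there is at most $12^{-2J}$ times the supremum on $|\zeta|\le25J$. Interpolating in the two variables in turn gives

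$$|E|\le C\,6^{4J}n^{-50}+(1+6^{2J})12^{-2J}n^2\le Cn^{-6}\qquad(|\zeta_1|,|\zeta_2|\le J).$$

By Cauchy's estimates, the derivatives of $E$ of order at most three are $O(n^{-3})$ at $\theta^*$. Since $z^*\in Q_{t/3}$, the same holds at $z^*$ for the derivatives of orders one to three of

$$\phi(x)-n\nu_1\arccos x_1-n\nu_2\arccos x_2.\tag{A.6}$$

Apply $\partial_i\Delta$ to (A.6). The term $\phi$ drops out, while

$$|\arccos'''x|=\frac{1+2x^2}{(1-x^2)^{5/2}}\ge1.$$

So $n|\nu_i|=O(n^{-3})$, which forces $\nu=0$. The first derivatives of (A.6) then give $|a|=O(n^{-3})$. This contradicts $|a|\ge1/(4\ell)$ and proves (2.2).

**Step 4: extension to the closed square.** Choose $t$ so that $2(\sqrt2\,t/s_0)^{1/2}=\eta$. For $x\in Q$ with sign vector $\sigma$, consider

$$\zeta\mapsto u\big(x-t\sigma-\zeta\sigma/\sqrt2\big).$$

This function is bounded by $\|u\|_{Q_t}$ on $[0,s_0]$ and by $C\|u\|_\Omega$ on $|\zeta|\le s_0$. Lemma A.1 with $\varphi=0$, applied at $\zeta=-\sqrt2\,t$, gives

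$$\|u\|_Q\le C\|u\|_{Q_t}^{1-\eta}\|u\|_\Omega^\eta.$$

For (2.3), we may assume $\|u\|_\Omega=1$ and $\|u\|_Q>\epsilon$. Then

$$\|u\|_{Q_t}\ge c\,\epsilon^{2\eta}\|u\|_Q\ge c\,\epsilon^2.$$

If $C_\eta$ is large enough, the last term in (2.2) is at most $\epsilon^3$, and for small $\epsilon$ it can be absorbed into the left side. This gives $\|u\|_Q\le Cn^{50}\epsilon^{-2\eta}\|u\|_{G_n}$. ∎
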